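# How Long Does the Pseudo-NTK Last? Sharp Lower Bounds Under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-NTK (pNTK), or "sum of logits" kernel, is a cheap scalar substitute for the matrix-valued empirical neural tangent kernel (eNTK). It is provably accurate for wide networks at initialization, but it is often evaluated at trained weights. We determine how far into training the guarantee extends for ReLU networks of depth $L\ge3$ with standard initialization, trained by gradient flow on cross-entropy with a small fixed weight decay $\lambda$. The width needed to keep the pNTK accurate until time $T$ has exact order $T^2e^{2L\lambda T}$. Once the approximation fails, it never recovers, and no other scalar kernel can replace it. Along the training residual the error has a universal profile: the pNTK underestimates the eNTK by a factor of $1$, then $L-1$, then $L$. We locate both transitions up to an additive constant, for every fixed dataset without parallel inputs.

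## 1 Introduction

Neural tangent kernels were introduced to describe infinitely wide networks, whose kernel stays fixed during training (Jacot et al., 2018; Lee et al., 2019). Their finite-width version has since become a tool for studying networks whose kernel does change (Fort et al., 2020; Shan & Bordelon, 2021). For a network $f$ with $O$ outputs and parameter Jacobian $J(x)$, this empirical NTK is the $O\times O$ matrix

$$\Theta(x,x')=J(x)J(x')^\top .$$

On $N$ inputs it has $N^2O^2$ entries, which is usually too many to store. Mohamadi, Bae & Sutherland (2023) therefore study the scalar pNTK,

$$\hat\Theta(x,x')=v^\top\Theta(x,x')\,v,\qquad v=\mathbf 1_O/\sqrt O .$$

They prove that at initialization and width $n$, the matrix $\hat\Theta I_O$ matches $\Theta$ to relative error $\mathcal O(n^{-1/2})$, in Frobenius norm and in largest eigenvalue.

Their experiments, however, show the kernels separating during training, and they leave the analysis of trained networks as a major open question. The separation could be a finite-width effect that a moderately wider network would remove.

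We show that under weight decay, width only postpones it, and only logarithmically. Two times govern the approximation:

$$T_1=\frac{\log n-2\log\log n}{2L\lambda},\qquad T_2=\frac{\log n}{2\lambda}. \tag{1}$$

Until $T_1$, the pNTK approximates the whole spectrum of the eNTK. At every later time, outside a window of bounded length, its relative error exceeds an explicit constant depending only on $O$. Along the residual, the pNTK is too small by a factor of $L-1$ between $T_1$ and $T_2$, and by a factor of $L$ afterwards.

**Beyond the kernel regime.** Our lower bounds concern networks that are learning features, so linearization cannot prove them. We follow the trajectory from random initialization for all time, with constants independent of the width. We do not assume that training converges or that it fits the data.

## 2 Related Work

Other scalar substitutes for the eNTK use one logit (Wei et al., 2022) or the trace over logits (Engel et al., 2024). Shan & Bordelon (2021) study how the kernels of different outputs specialize during training. We know of no earlier lower bound for scalar approximations that holds along training for arbitrary data.

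Yu et al. (2025) prove that under cross-entropy the eNTK does not converge to its infinite-width limit uniformly in time. Plenk et al. (2026) restore the kernel regime with a penalty centered at the initialization. A change in the eNTK does not by itself imply that the pNTK fails, since the pNTK changes too. Indeed, weight decay at first only rescales the kernel (Lewkowycz & Gur-Ari, 2020), which does not affect the approximation.

The closest dynamical result is due to Lyu et al. (2024). They fix a smooth homogeneous model, multiply its initialization by $\alpha\to\infty$, and let $\lambda\to0$. They prove kernel behavior until time $(\log\alpha)/\lambda$, and approximate stationarity along a sequence of slightly later times. We borrow their rescaling by $e^{\lambda t}$. With standard initialization and growing width, their single threshold splits into the two in (1), and the long phase in between needs a new argument. Xu et al. (2026) describe stages of weight decay in two-layer networks, under assumptions on the trajectory.

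Our Lyapunov function is modeled on the normalized margin of Lyu & Li (2020), with path length in place of the parameter norm. The comparison of low-rank updates with the operator norm of the initialization is familiar from Yang et al. (2023). We also use the balancedness laws of Du et al. (2018) and the softmax conservation law of Kunin et al. (2021).

## 3 The Pseudo-NTK During Training

Let $h_0(x)=x$, let $h_l=\mathrm{ReLU}(W_lh_{l-1})\in\mathbb R^n$ for $1\le l<L$, and let $f=W_Lh_{L-1}$. The weights $\theta=(W_1,\dots,W_L)$ have Gaussian fan-in initialization. Let $\mathcal L$ be the cross-entropy summed over the data $(x_i,y_i)_{i\le N}$. Training follows

$$\theta'=g-\lambda\theta,\qquad g=\sum_iJ(x_i)^\top r_i,\qquad r_i=e_{y_i}-\mathrm{softmax}(f(x_i)). \tag{2}$$

We write $K(x,x')=\langle h_{L-1}(x),h_{L-1}(x')\rangle$ for the last-layer kernel. A kernel without arguments denotes its Gram matrix on the training set.

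Two observations guide the proofs. First, every residual is orthogonal to $v$, so the read-out vector $W_L^\top v$ receives no gradient. The pNTK sees the hidden layers' gradients only through this vector, which decays while the rest of $W_L$ learns.

Second, fan-in initialization is unbalanced. The first layer has operator norm of order $\sqrt n$, while the others have operator norm of order one. At time $t$, a small relative change in the decayed weights produces logits of at most order $\sqrt n e^{-L\lambda t}$. Fitting the data to the accuracy that the flow maintains takes logits of order $\log n$, and the two quantities meet at $T_1$. From then on, the upper $L-1$ layers share the gradient equally. The first layer joins them at $T_2$, when its own initialization has decayed to constant size.

## 4 Approximation Quality After Initialization

Throughout, the data, $L\ge3$, $O\ge2$ and a sufficiently small $\lambda>0$ are fixed. Statements hold with probability tending to one as $n\to\infty$, and constants do not depend on $n$ or $t$. Theorem A.1 is the formal version of the three theorems below.

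### 4.1 The Guarantee Expires at a Time Logarithmic in the Width

**Theorem 4.1 (Informal).** *Fix $\varepsilon\in(0,1)$. For all $t\le T_1-C\log(2/\varepsilon)$,*

$$(1-\varepsilon)\,\hat\Theta\otimes I_O\preceq\Theta\preceq(1+\varepsilon)\,\hat\Theta\otimes I_O. \tag{3}$$

*For all $t\ge T_1$ and every training input $x$, with $\zeta=Ce^{-\lambda(t-T_1)}$,*

$$
\begin{aligned}
\frac{\|\Theta(x,x)-\hat\Theta(x,x)I_O\|_F}{\|\Theta(x,x)\|_F}&\ge\frac1{\sqrt{O^2+O-1}}-\zeta,\\
\frac{\lambda_{\max}(\Theta(x,x))-\hat\Theta(x,x)}{\lambda_{\max}(\Theta(x,x))}&\ge\frac1O-\zeta,\\
\min_{s\in\mathbb R}\frac{\|\Theta(x,x)-sI_O\|_F}{\|\Theta(x,x)\|_F}&\ge\frac1{\sqrt{O(O^2+O-1)}}-\zeta .
\end{aligned}\tag{4}
$$

The first two quantities in (4) are those that Mohamadi et al. bound by $\mathcal O(n^{-1/2})$ at initialization. The third covers every scalar kernel, including the single-logit and trace kernels.

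**Remark 4.2.** For $O=2$, none of the three constants can be raised. Take $N=1$ and $L=3$, and let $u$ be a unit vector orthogonal to $v$. The next two theorems give $\Theta(x,x)/K(x,x)\approx I+uu^\top$ for most times in $[T_1,T_2]$. This matrix attains all three bounds.

### 4.2 pNTK Collapses to the Last-Layer Kernel

**Theorem 4.3 (Informal).** *For all $t\ge T_1$ and all inputs $x,x'$, including test inputs,*

$$|\hat\Theta(x,x')-K(x,x')|\le Ce^{-2\lambda(t-T_1)}\,\|x\|\,\|x'\|\,\min_iK(x_i,x_i). \tag{5}$$

Soon after $T_1$, the backward passes used to compute the pNTK therefore add almost nothing to what a forward pass provides.

### 4.3 The Error Along the Residual Is a Factor of 1, Then L − 1, Then L

The gradient term in (2) reduces the loss at rate $r^\top\Theta r$. To compare this with the rate that the pNTK predicts, define

$$R(t)=\frac{r^\top\Theta\,r}{r^\top(\hat\Theta\otimes I_O)\,r},\qquad
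R_*(t)=\begin{cases}1&t<T_1,\\ L-1&T_1\le t<T_2,\\ L&t\ge T_2.\end{cases}$$

**Theorem 4.4 (Informal).** *Fix $\varepsilon\in(0,1)$. The set of times $t\in[0,\infty)$ at which $|R(t)-R_*(t)|>\varepsilon$ has Lebesgue measure at most $C\varepsilon^{-2}$.*

Each phase lasts at least order $\log n$, while the exceptional set has bounded measure. The three values depend on neither the data nor the number of classes. Since $r_i\perp v$, this error occurs in directions that affect the predicted probabilities.

**Corollary 4.5.** *Let $S$ be any symmetric $N\times N$ matrix with $\alpha S\otimes I_O\preceq\Theta\preceq\alpha'S\otimes I_O$, where $\alpha,\alpha'>0$. Outside the exceptional set, $\alpha'/\alpha\ge R_*(t)-\varepsilon$.*

*Proof.* Testing the left inequality on vectors $z\otimes v$ gives $\alpha S\preceq\hat\Theta$. Hence $\Theta\preceq(\alpha'/\alpha)\hat\Theta\otimes I_O$. Now test on $r$. ∎

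## 5 Application: How Much Training Does Width Buy?

Fix $\varepsilon<1/O$. By Theorem 4.1, the approximation (3) first fails at time $T_1+\mathcal O(1)$. Inverting (1) shows that, for large $n$ and $T$, a width of order

$$T^2e^{2L\lambda T}$$

is necessary and sufficient to keep (3) valid on $[0,T]$.

Each doubling of the width moves $T_1$ by at most $(\log2)/(2L\lambda)$. For a sense of scale, take the learning rate $0.1$, momentum $0.9$, weight decay $10^{-4}$ and batch size $128$ of Mohamadi et al. Counting one step as one unit of time, a doubling buys about three CIFAR-10 epochs at $L=3$. This conversion is only an illustration, because our theorems concern gradient flow.

## 6 Discussion

The Frobenius-norm and eigenvalue convergence of the pNTK extends to time $T_1$ and no further. The same holds for squared loss with centered targets, after dropping the $\log\log n$ term (Appendix E), so the failure is not caused by growing logits. We do not treat uncentered targets, biases, or discrete steps. We also do not claim the rate $n^{-1/2}$ throughout $[0,T_1]$, or that the dependence on $O$ in (4) is optimal.

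Mohamadi et al. observe that the two kernels give similar regression predictions even as they separate. This is compatible with our bounds. At a stationary point of (2) we have $g=\lambda\theta$, so $W_L^\top v=0$ and $\hat\Theta=K$. Homogeneity then gives, for every $x$,

$$\sum_i\Theta(x,x_i)r_i=L\lambda f(x),\qquad\sum_i\hat\Theta(x,x_i)r_i=\lambda f(x).$$

Ridgeless regression on the network's own training logits thus returns $f$ with either kernel, because the factor $L$ cancels. How far the predictions can differ for other targets remains open.

## A Setting and Basic Estimates

### A.1 Formal Statement

**Setting A.** We use the network and loss of Section 3, with the following assumptions.

- The depth $L\ge3$, the number of classes $O\ge2$, the data and a scale $\sigma>0$ are fixed.
- The inputs are nonzero and no two are parallel. The labels are arbitrary.
- The initial weights are independent $\mathcal N(0,\sigma^2/\text{fan-in})$ variables.

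**A Note On Kinks.** We let backpropagation use any derivative in $[0,1]$ at each zero preactivation. Any convex combination of the resulting Jacobians is called *admissible* (cf. Bolte & Pauwels, 2021). A *trajectory* is a locally absolutely continuous solution of (2), for almost every $t$, with a measurable choice of admissible Jacobians. This includes all Clarke subgradient flows.

The admissible sets are compact, convex and upper semicontinuous, so local solutions exist (Aubin & Cellina, 1984). They are global by the energy identity in (7). On training inputs, kernels are formed from the Jacobians that drive the flow. Only part (d) below uses this convention.

**Theorem A.1.** *In Setting A there is $\lambda_0>0$ such that every fixed $\lambda\in(0,\lambda_0]$ has a constant $C$ with the following property. For each fixed $\varepsilon\in(0,1)$, with probability tending to one as $n\to\infty$, every trajectory satisfies:*

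*(a) inequality (3), for all $0\le t\le T_1-C\log(2/\varepsilon)$;*

*(b) inequalities (4), for all $t\ge T_1$ and all training inputs;*

*(c) inequality (5), for all $t\ge T_1$ and all $x,x'$;*

*(d) $|R(t)-R_*(t)|\le\varepsilon$ outside a set of times of measure at most $C\varepsilon^{-2}$.*

From here on, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $k=L-1$. We assume $\lambda\le1$. Positive constants $c,C$ may change between lines. **They are independent of $\lambda$ until Step 3 of Appendix C.** The width is always assumed large, in a way that may depend on $\lambda$ and $\varepsilon$.

### A.2 Identities

Let $\Phi_l$ be the diagonal matrix of ReLU derivatives in layer $l$. The layer-$L$ block of $J(x)^\top u$ is $uh_{L-1}^\top$. For $l<L$ the block is $B_l^\top W_L^\top u\,h_{l-1}^\top$, where $B_l(x)$ is a convex combination of products $\Phi_{L-1}W_{L-1}\cdots W_{l+1}\Phi_l$. Therefore

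$$\Theta(x,x')=K(x,x')I+\sum_{l<L}\langle h_{l-1}(x),h_{l-1}(x')\rangle\,W_LB_l(x)B_l(x')^\top W_L^\top. \tag{6}$$

In particular, each block $g_l$ of $g$ has rank at most $N$. Also $r^\top\Theta r=|g|^2$ and $r^\top(K\otimes I)r=|g_L|^2$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule thus holds almost everywhere for all admissible Jacobians. Moreover, $\Phi_lW_lh_{l-1}=h_l$ for every choice of derivatives. With $G=\sum_i\langle r_i,f(x_i)\rangle$, we obtain

$$\langle g_l,W_l\rangle=G,\qquad\mathcal L'=-|g|^2+L\lambda G,\qquad\Big(\mathcal L+\frac\lambda2|\theta|^2\Big)'=-|\theta'|^2. \tag{7}$$

Put $U=e^{\lambda t}\theta$, so that $U'=e^{\lambda t}g$. For every $l$ and every fixed coordinate projection $\Pi$, the quantities

$$U_L^\top v,\qquad|U_l|^2-|U_L|^2,\qquad|\Pi U_{L-1}|^2-|U_L\Pi|^2 \tag{8}$$

are constant in time. The first is constant because $r_i\perp v$, and the second by (7). For the third, both $\langle\Pi g_{L-1},W_{L-1}\rangle$ and $\langle g_L\Pi,W_L\rangle$ equal $\sum_ir_i^\top W_L\Pi h_{L-1}(x_i)$.

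Let $q=\min_i\min_{j\ne y_i}\big(f_{y_i}(x_i)-f_j(x_i)\big)$ be the margin.

**Lemma A.2.** *The cross-entropy satisfies:*

1. *$c\min(\mathcal L,1)\le|r|\le2\min(\mathcal L,N)$.*
2. *$G\le N\log O$. If $\mathcal L\le1$, then $G\le\mathcal L\,(\log(1/\mathcal L)+C)$.*
3. *If $\mathcal L\le1/2$, then $q\ge\frac12\log(1/\mathcal L)$ and $G\ge q|r|/2$.*

*Proof.* Let $p_i$ be the probability assigned to $y_i$, and put $m=1-\prod_ip_i=1-e^{-\mathcal L}$. Part 1 follows from $1-p_i\le|r_i|\le2(1-p_i)$ and $m\le\sum_i(1-p_i)\le\mathcal L$.

The product of the $N$ softmax distributions has entropy $G+\mathcal L$, which is at most $N\log O$. It gives mass $1-m$ to the true labeling, so its entropy is also at most $\mathcal L+m\log(O^N/m)$. Part 2 follows, since $\mathcal L/2\le m\le\mathcal L$ when $\mathcal L\le1$.

For part 3, we have $e^{-q}\le e^{\mathcal L}-1\le\sqrt{\mathcal L}$ and $G\ge q\sum_i(1-p_i)$. ∎

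### A.3 Path Length Controls the Network

By standard Gaussian estimates, the following event has probability tending to one, and we work on it:

$$\|W_l(0)\|\le3\sigma\ \ (l\ge2),\qquad|\theta(0)|\le C\sqrt n,\qquad\mathcal L(0)\le\log n .$$

The last bound holds because the initial outputs are bounded in probability. With $P_0=1+3\sigma\sqrt{kN}$, define

$$P(t)=P_0+\int_0^t|U'|,\qquad\rho=e^{-\lambda t}P,\qquad a=\sqrt n\,e^{-\lambda t},\qquad\Lambda=(a+\rho)\rho^{k-1}.$$

Note that $\rho'=|g|-\lambda\rho$, and that $a\ge1$ exactly when $t\le T_2$.

**Lemma A.3.** *At each time there are $s_2,\dots,s_L>0$ such that*

$$|G|\le s_l|g_l|,\qquad\sum_{l\ge2}s_l^2\le\rho^2,\qquad\text{and hence}\qquad k|G|\le\rho|g|. \tag{9}$$

*For all $x,x'$, we have $|h_{L-2}(x)|\le C|x|\Lambda/\rho$ and*

$$|f(x)|\le C|x|\rho\Lambda,\qquad\|J(x)\|\le C|x|\Lambda,\qquad|\hat\Theta(x,x')-K(x,x')|\le C|x||x'|\frac{\Lambda^2}{P^2}. \tag{10}$$

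*Proof.* Since $g_l$ has rank at most $N$, we have $|\langle g_l,W_l(0)\rangle|\le3\sigma\sqrt N|g_l|$ for $l\ge2$. Take

$$s_l=e^{-\lambda t}\big(3\sigma\sqrt N+|U_l-U_l(0)|\big).$$

The three claims in (9) follow from (7), the triangle inequality and Cauchy–Schwarz, respectively.

Next, $\|W_l\|\le s_l\le\rho$ for $l\ge2$, and $\|W_1\|\le C(a+\rho)$. For $1\le l<L$ this gives $|h_l(x)|\le C|x|(a+\rho)\rho^{l-1}$ and $|h_{l-1}(x)|\,\|B_l(x)\|\le C|x|\Lambda/\rho$. The bounds on $h_{L-2}$, $f$ and $J$ follow. Finally, (8) gives $|W_L^\top v|\le3\sigma\rho/P$, which we insert in (6). ∎

## B The Kernels Agree Until $T_1$

We first need a stability estimate of the kind proved by Allen-Zhu et al. (2019). We include a short proof of the weak form that we use.

**Lemma B.1.** *There are $\mu,C>0$ and $\delta_0\in(0,1]$ with the following property. For each fixed $\delta\in(0,\delta_0]$, with probability tending to one, all weights within distance $\delta$ of $\theta(0)$ and all admissible Jacobians satisfy*

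$$K\succeq\mu nI,\qquad\|\Theta-\hat\Theta\otimes I\|\le C\delta^{1/8}n .$$

*Proof.* **At initialization.** If vectors $\xi_i$ are nonzero and pairwise nonparallel, the functions $w\mapsto\mathrm{ReLU}\langle w,\xi_i\rangle$ are linearly independent, because their kinks lie on distinct hyperplanes. Their Gaussian Gram matrix is then positive definite, so any vectors realizing it are again pairwise nonparallel. By the law of large numbers and induction over layers, $K/n$ converges in probability to a positive definite matrix.

The sum in (6) has the form $W_LMW_L^\top$, where $M$ is independent of $W_L$ and $|M|\le Cn^{3/2}$. Its conditional mean is a multiple of $I$, and its entries have conditional variance at most $2\sigma^4|M|^2/n^2\le Cn$. So $\|\Theta-\hat\Theta\otimes I\|=\mathcal O_p(\sqrt n)$, as in Mohamadi et al.

**Forward perturbation.** Fix a training input. By induction, a weight perturbation of size $\delta$ moves each preactivation vector by at most $C\delta\sqrt n$. For small $\delta_0$ this gives $K\succeq\mu nI$.

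Conditionally on the previous layer, the initial preactivations are i.i.d. Gaussian, with variance converging to a positive constant. With probability tending to one, at most $C\sqrt\delta\,n$ of them lie in $[-\sqrt\delta,\sqrt\delta]$. At most $C\delta n$ coordinates move by more than $\sqrt\delta$. Hence $\Phi_l$ changes on at most $C\sqrt\delta\,n$ coordinates.

**Backward perturbation.** Fix a basis vector $u$. Put $p_{L-1}=W_L^\top u$ and $p_l=W_{l+1}^\top\Phi_{l+1}p_{l+1}$. At initialization, $p_l=W_{l+1}^\top z$, where $|z|\le C$ and $z$ depends on $W_{l+1}$ only through $W_{l+1}h_l$.

Condition on this product and on the other layers. The part of $p_l$ orthogonal to $h_l$ is then the projection of $\sigma|z|n^{-1/2}\xi$, for a standard Gaussian vector $\xi$. The parallel part has norm $|u^\top f|/|h_l|=o_p(1)$. Thus $|p_l-\sigma|z|n^{-1/2}\xi|=o_p(1)$.

With probability tending to one, $\sum_j\xi_j^4\le4n$. By Cauchy–Schwarz, the restriction of $p_l$ to *any* set of $C\sqrt\delta\,n$ coordinates then has norm at most $C\delta^{1/8}$. Downward induction shows that the perturbation changes $\Phi_lp_l$ by at most $C\delta^{1/8}$.

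The hidden Jacobian blocks are $\Phi_lp_lh_{l-1}^\top$, so $J$ changes by at most $C\delta^{1/8}\sqrt n$. This bound passes to convex combinations. Since $\|J\|\le C\sqrt n$, both kernels change by at most $C\delta^{1/8}n$. ∎

**Lemma B.2.** *There is a constant $A>0$ such that, with $t_0=T_1-A/\lambda$, uniformly for $t\le t_0$,*

$$P(t)-P_0\le Ce^{-L\lambda(T_1-t)}+o(1)<\delta_0 .$$

*Moreover, $\mathcal L(t_0)\le\lambda e^{-2\lambda t_0}$.*

*Proof.* Work on the maximal initial subinterval of $[0,t_0]$ on which $P-P_0\le\delta_0$. Put $\nu(t)=ne^{-2k\lambda t}$, which is at least $n^{1/L}$ there. The kernels at $\theta$ equal $e^{-2k\lambda t}$ times those at $U$. Lemma B.1 and (10) therefore give

$$\mu\nu|r|^2\le|g|^2\le C\nu|r|^2 .$$

By (7) and Lemma A.2, $\mathcal L'\le-c\nu$ whenever $\mathcal L\ge1$. Hence $\mathcal L\le1$ from time $t_*=(\log n)^2/n$ onwards. After that time,

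$$(\log\mathcal L)'\le-c\nu\mathcal L+L\lambda\big(\log(1/\mathcal L)+C\big).$$

For a large constant $C_1$, define the barrier

$$\bar{\mathcal L}(t)=\frac{C_1}{\nu(t)}\Big(\lambda\log n+\frac1{t-t_*}\Big)\ge n^{-2}.$$

Wherever $\mathcal L\ge\bar{\mathcal L}$, we get $(\log\mathcal L)'\le-1/(t-t_*)\le(\log\bar{\mathcal L})'$. The barrier blows up as $t\downarrow t_*$, so $\mathcal L\le\bar{\mathcal L}$ for all $t>t_*$ in the interval.

The interval $[0,2t_*]$ adds at most $C\sqrt n\,t_*=o(1)$ to $P$. Afterwards,

$$P'=e^{\lambda t}|g|\le\frac{Ce^{L\lambda t}}{\sqrt n}\Big(\lambda\log n+\frac1{t-t_*}\Big).$$

The term $1/(t-t_*)$ contributes $o(1)$ on $[2t_*,1]$, and it is at most $\lambda\log n$ later. Integrating and using $e^{L\lambda T_1}=\sqrt n/\log n$ gives the bound on $P$. Choose $A$ with $Ce^{-LA}<\delta_0/2$. The maximal interval is then all of $[0,t_0]$.

Finally, $\nu(t_0)=e^{2\lambda t_0+2LA}(\log n)^2$, so $\bar{\mathcal L}(t_0)\le\lambda e^{-2\lambda t_0}$ for large $n$. ∎

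*Proof of Theorem A.1(a).* Take $\delta=c\varepsilon^8$. By Lemma B.2, $|U-U(0)|\le\delta$ for $t\le T_1-(C/\lambda)\log(2/\varepsilon)$. Apply Lemma B.1 at $U$, and use $\hat\Theta\succeq K$. Inequality (3) is unchanged by rescaling the weights. ∎

## C A Lyapunov Function Beyond the Kernel Regime

Until $T_2$, the usual energy in (7) carries a term of order $\lambda a^2$ from the initial weights, which makes it too large to be useful. We replace $|\theta|$ by $\rho$. With $\beta=L/k$, define

$$V=\frac{\beta\lambda}2\rho^2,\qquad F=\mathcal L+V,\qquad w=\frac{|g|}{\beta\lambda\rho},\qquad b=\frac{kG}{2V},\qquad d=(w-1)^2+(w-b).$$

By (9), $b\le w$, so both terms of the defect $d$ are nonnegative.

**Proposition C.1.** *For sufficiently small $\lambda$, the following hold with constants that may depend on $\lambda$:*

$$q\ge c\rho\Lambda\quad\text{and}\quad P\ge ce^{\lambda(t-T_1)}\qquad\text{for all }t\ge t_0, \tag{11}$$

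$$\int_{t_0}^{T_2}\min(d,1)\,dt\le C,\qquad\int_{T_2}^\infty|\theta'|^2\,dt\le\frac12. \tag{12}$$

*Moreover, $|W_L|\ge c$ for $t\ge T_2$.*

*Proof.* **Step 1: a differential inequality.** From (7) and $\rho'=|g|-\lambda\rho$, we have $\mathcal L'=2\beta\lambda V(b-w^2)$ and $V'=2\lambda V(\beta w-1)$. Adding these gives the exact identity

$$F'=\frac{2\lambda}k\,V\,(1-Ld). \tag{13}$$

Put $Q=\log(1/F)$ and $\eta=\frac2{kQ}-C_0Q^{-3/2}$. We claim that there are constants $C_0$ and $F_*\le1/8$ such that, whenever $F\le F_*$,

$$\frac VF(1-Ld)\le1-\eta-\frac12\min(d,1). \tag{14}$$

The constant $C_0$ is fixed below. We then take $F_*$ small enough that $Q\ge\max(L,9)$ and $\eta\ge0$. Note that $\eta\le1/Q$, since $k\ge2$.

Suppose first that $d\ge1/Q$. The left side of (14) is at most $\max(0,1-3d)$. The right side is nonnegative and at least $1-3d/2$, so (14) holds.

Suppose now that $d<1/Q$, and put $u=\mathcal L/F$. We show that $u\ge\eta$, which is clear if $u\ge1/Q$. Otherwise, use $b\ge1-\sqrt d-d\ge1-2Q^{-1/2}$ and Lemma A.2(2):

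$$\frac2k-3Q^{-1/2}\le\frac2k\,b(1-u)=\frac GF\le u\Big(Q+\log\frac1u+C\Big)\le uQ+C'Q^{-1/2}.$$

The last step uses $u(\log(1/u)+C)\le C'\sqrt u$. Thus $u\ge\eta$ with $C_0=C'+3$. Since $1-Ld\ge0$, the left side of (14) is at most $(1-\eta)(1-Ld)\le1-\eta-d/2$. This proves the claim.

**Step 2: the network keeps fitting the data.** Define

$$\Gamma=\frac Q{a\,(F/\lambda)^{k/2}}.$$

While $F\le F_*$, equations (13) and (14) give

$$\big(\log\Gamma+kC_0Q^{-1/2}\big)'=\lambda+\frac k2(1+\eta)Q'\ \ge\ \frac\lambda2\min(d,1). \tag{15}$$

Lemma B.2 gives $F(t_0)\le C\lambda e^{-2\lambda t_0}<F_*$ and $Q(t_0)\ge(\log n)/(2L)$. Hence

$$\Gamma(t_0)\ge\frac{c\log n}{\sqrt n\,e^{-L\lambda t_0}}=ce^{-LA}.$$

By (15), $\Gamma\ge c_1$ for as long as $F\le F_*$, where $c_1>0$ is independent of both $n$ and $\lambda$.

If $F$ first reached $F_*$ at a time in $[t_0,T_2]$, then $a\ge1$ would give $\Gamma\le(\lambda/F_*)^{k/2}\log(1/F_*)$ at that time. For small $\lambda_0$ this is less than $c_1$, a contradiction. So $F\le F_*$ and $\Gamma\ge c_1$ on all of $[t_0,T_2]$.

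At $T_2$ we have $|\theta|\le C+\rho$. After decreasing $\lambda_0$ if necessary,

$$\mathcal L+\frac\lambda2|\theta|^2\le2F+C\lambda\le\frac12\qquad\text{at time }T_2.$$

By (7), this energy stays at most $1/2$ forever, and the second bound in (12) holds.

**Step 3: the interval $[t_0,T_2]$.** From now on, constants may depend on $\lambda$. On this interval $\rho^2\le2F/\lambda\le C$ and $a\ge1$. Lemma A.2(3) gives $Q\le2q$. Together with (10), these yield

$$cq\le\rho\Lambda\le Ca(F/\lambda)^{k/2}=\frac{CQ}\Gamma\le\frac{2Cq}\Gamma .$$

Since $\Gamma\ge c_1$, we get $q\ge c\rho\Lambda$. The same chain shows $\Gamma\le C$, so integrating (15) proves the first bound in (12).

Next, $(\log P)'=\beta\lambda w$. This is always nonnegative, and it is at least $\lambda$ when $d\le L^{-2}$. By (12), that condition fails only on a set of bounded measure. Hence $P\ge ce^{\lambda(t-t_0)}$.

**Step 4: the interval $[T_2,\infty)$.** The energy bound gives $|\theta|\le C$, and so $|g|\le C$. It also gives $q\ge\frac12\log2$. From $\rho'=|g|-\lambda\rho$ we get $\rho\le C$, and therefore $q\ge c\rho\Lambda$.

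Conversely, $c\le q\le C(1+\rho)\rho^k$ forces $\rho\ge c$, that is, $P\ge ce^{\lambda t}$. Finally, $|W_L|\ge|f(x_1)|/|h_{L-1}(x_1)|\ge c$. ∎

## D The Kernels Disagree After $T_1$

Throughout this appendix, $t\ge T_1$. By (11) and $\|W_L\|\le\rho$,

$$K(x_i,x_i)\ge|f(x_i)|^2/\rho^2\ge c\Lambda^2\qquad\text{for all }i. \tag{16}$$

Combining (10), (11) and (16) proves **Theorem A.1(c)**.

### D.1 Frobenius Norm and Largest Eigenvalue

*Proof of Theorem A.1(b).* Fix a time and a training input $x$. Put $H=\Theta(x,x)-K(x,x)I\succeq0$. We first bound its trace from below.

Let $h=h_{L-2}(x)$ and $\Delta=U_{L-1}-U_{L-1}(0)$. Let $\Pi$ project onto the units of layer $L-1$ with positive preactivation at $x$. Since $\Delta$ is an integral of matrices of rank at most $N$, its nuclear norm is at most $\sqrt NP$. The third conservation law in (8) then gives

$$
\begin{aligned}
|\Pi\Delta|^2&=|\Pi U_{L-1}|^2-|\Pi U_{L-1}(0)|^2-2\langle\Pi U_{L-1}(0),\Delta\rangle\\
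&\le|U_L\Pi|^2+6\sigma\sqrt NP .
\end{aligned}
$$

Using $|\Delta|\le P$ and $|h|\le C\Lambda/\rho$, we obtain

$$K(x,x)=|\Pi W_{L-1}h|^2\le e^{-2\lambda t}|h|^2\big(3\sigma+|\Pi\Delta|\big)^2\le|h|^2|W_L\Pi|^2+\frac{C\Lambda^2}P .$$

The term $l=L-1$ of (6) shows that $|h|^2|W_L\Pi|^2\le\operatorname{tr}H$.

Now divide all kernels by $K(x,x)$. By the last display, (10) and (16),

$$\operatorname{tr}H\ge1-C/P,\qquad\|H\|\le C,\qquad v^\top Hv\le C/P^2 .$$

As $H\succeq0$, the last two bounds give $|Hv|\le C/P$. Put $H_0=(I-vv^\top)H(I-vv^\top)$. Replacing $\Theta(x,x)$ by $I+H_0$ and $\hat\Theta(x,x)$ by $1$ changes each ratio in (4) by at most $C/P$.

The matrix $H_0$ is positive semidefinite, has rank at most $O-1$, and has trace $\tau\ge1-C/P$. We may assume $\tau\ge1/2$, since otherwise (4) is trivial for a large enough constant in $\zeta$. We have $|H_0|^2\ge\tau^2/(O-1)$ and $\|H_0\|\ge\tau/(O-1)$. Consequently,

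$$\frac{|H_0|^2}{|I+H_0|^2}\ge\frac1{1+(O-1)(O+2\tau)/\tau^2},\qquad\frac{\|H_0\|}{1+\|H_0\|}\ge\frac\tau{O-1+\tau}.$$

The squared distance from $I+H_0$ to the multiples of $I$ is $m=|H_0|^2-\tau^2/O\ge\tau^2/(O(O-1))$. Also $|I+H_0|^2=m+(O+\tau)^2/O$. Hence

$$\frac m{|I+H_0|^2}\ge\frac1{1+(O-1)(1+O/\tau)^2}.$$

These three lower bounds are smooth and increasing in $\tau$. At $\tau=1$ they equal $1/(O^2+O-1)$, $1/O$ and $1/(O(O^2+O-1))$. Since $1/P\le Ce^{-\lambda(t-T_1)}$, this proves (4). ∎

### D.2 The Factors $L-1$ and $L$

*Proof of Theorem A.1(d).* Part (a) handles $[0,T_1]$, apart from an interval of length $C\log(2/\varepsilon)$.

For $t\ge T_1$, equations (9) and (11) and Lemma A.2(3) give

$$|g_L|\ge G/\rho\ge q|r|/(2\rho)\ge c\Lambda|r|>0.$$

By (10), $r^\top(\hat\Theta\otimes I)r=|g_L|^2(1+\gamma)$ for some $0\le\gamma\le CP^{-2}$. Writing $\pi_l=|g_l|^2/|g|^2$ for the share of layer $l$, we have

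$$R=\frac1{(1+\gamma)\,\pi_L}. \tag{17}$$

By (11), $\gamma\le c\varepsilon$ outside an interval of length $C\log(2/\varepsilon)$. It remains to estimate $\pi_L$.

**Between $T_1$ and $T_2$.** Suppose $d\le1/16$. Then $b\ge1/2$ and $w/b\le1+2d$. By (9),

$$\sum_{l\ge2}\frac1{\pi_l}\le\frac{|g|^2}{G^2}\sum_{l\ge2}s_l^2\le\frac{k^2w^2}{b^2}\le k^2+Cd .$$

Since $\sum_{l\ge2}\pi_l\le1$, it follows that

$$\sum_{l\ge2}\frac{(1-k\pi_l)^2}{\pi_l}=\sum_{l\ge2}\frac1{\pi_l}-2k^2+k^2\sum_{l\ge2}\pi_l\le Cd .$$

Thus $|\pi_l-1/k|\le C\sqrt d$ for every $l\ge2$. By (12), $d\le c\varepsilon^2$ outside a set of measure $C\varepsilon^{-2}$. With (17), this gives $|R-(L-1)|\le\varepsilon$ outside a set of the required size.

**After $T_2$.** The second conservation law in (8) gives $\big||W_l|^2-|W_L|^2\big|\le Ca^2$ for every $l$. We also have $|W_L|\ge c$ and $g_l=\lambda W_l+W_l'$. Therefore

$$\left|\frac{|g_l|}{\lambda|W_L|}-1\right|\le C\big(a^2+|\theta'|\big)\qquad(1\le l\le L).$$

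Now $a^2=e^{-2\lambda(t-T_2)}$, and (12) bounds $\int|\theta'|^2$. The right side is thus at most $c\varepsilon$ outside a set of measure $C\varepsilon^{-2}$. For small $c$, this puts $1/\pi_L$ within $\varepsilon/2$ of $L$, and (17) completes the proof. ∎

## E Extending the Proofs to the Squared Loss

**Proposition E.1.** *Let $\mathcal L=\frac12|r|^2$ with $r_i=Y_i-f(x_i)$, where the fixed targets $Y_i$ are nonzero and orthogonal to $v$. Then parts (a)–(c) of Theorem A.1 hold with $T_1=(\log n)/(2L\lambda)$.*

*Proof.* Identities (7) and (13) are unchanged. The form of the loss enters the proofs of (a)–(c) in three places.

*The read-out vector.* We now have $(|U_L^\top v|^2)'=-2e^{2\lambda t}\sum_i(v^\top f(x_i))^2\le0$. The bound $|W_L^\top v|\le3\sigma\rho/P$ persists, and so does Lemma A.3.

*Lemma B.2.* Since $G\le|Y||r|$, equation (7) gives $|r|'\le-\mu\nu|r|+C\lambda$. As $\nu$ decreases,

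$$|r(t)|\le|r(0)|e^{-\mu\nu(t)t}+C\lambda/\nu(t).$$

Insert this in $P'\le Ce^{\lambda t}\sqrt\nu\,|r|$. The first term contributes $o(1)$, because $|r(0)|^2\le2\log n$, while $\nu\ge cn$ on $[0,1]$ and $\nu\ge n^{1/L}$ on $[1,T_1]$. The second contributes at most $Ce^{-L\lambda(T_1-t)}$. Also $\mathcal L(t_0)=\mathcal O(e^{-4\lambda t_0})$. Both conclusions of the lemma follow.

*Proposition C.1.* Redefine $q=\min_i|f(x_i)|$. Put $\mathcal L_*=\min_i|Y_i|^2/8$ and $F_*=\mathcal L_*/4$, so that $q\ge\min_i|Y_i|/2$ whenever $\mathcal L\le\mathcal L_*$. Take $\Gamma=1/\big(a(F/\lambda)^{k/2}\big)$. Identity (13) directly gives

$$(\log\Gamma)'=\lambda-\lambda\frac VF(1-Ld)\ge\lambda\min(d,1),$$

and again $\Gamma(t_0)\ge ce^{-LA}$. Steps 2–4 now apply with $Q$ replaced by $1$ and the energy threshold $1/2$ replaced by $\mathcal L_*$. They yield (11), and hence (16). The proofs of (a)–(c) are otherwise unchanged. ∎
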